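# Minimax Optimal Bootstrap Model Aggregation for Distributed Statistical Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center receives $d$ models, each fitted by maximum likelihood to $N/d$ observations, and merges them with the help of $T$ simulated (bootstrap) data points. Han and Liu (2016) gave a weighted estimator with mean squared error $O(N^{-1}+d/T^2)$, which reaches the centralized rate when $T\gtrsim\sqrt{Nd}$. In this work, we lower the error to $O(N^{-1}+d^2/(N^2T))$, for every $T$ and every $d$ up to a constant fraction of $N$. We also prove a matching lower bound, for $2\le d\lesssim N/\log N$, over all methods that access the model by sampling and by evaluating likelihoods. In this range the optimal total bootstrap size is therefore of order $1+d^2/N$.

## 1 Introduction

Data held at many sites often cannot be pooled, because of their volume or their confidentiality. In *one-shot* learning, each site fits a model once and a fusion center merges the fits. Averaging the parameters is the simplest way to merge them. With $N$ observations on $d$ machines and $m=N/d$, it has mean squared error (MSE) $O(N^{-1}+m^{-2})$, and additional local fits improve this to $O(N^{-1}+m^{-3})$ (Zhang et al., 2013). However, averaging depends on the parameterization, and it is meaningless when the sites label their latent components differently.

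*KL-averaging* (Merugu and Ghosh, 2003; Liu and Ihler, 2014) avoids this problem by working with the fitted distributions. Its objective involves integrals that usually have to be simulated. Han and Liu (2016) studied the resulting error when $n$ points are drawn from each local model, so that $T=dn$ in total. They obtained $O((dn)^{-1})$ for the plain bootstrap and, when $T<N$, $O((dn^2)^{-1})$ for two variance-reduced estimators; see also Han (2020). We know of no better bound for this problem. Other refinements of one-shot averaging use further communication (Huang and Huo, 2015) or richer messages (Montagnani et al., 2026).

In this work, we determine the optimal bootstrap error when only the local estimates are transmitted.

| Method | Bootstrap error | Draws that make it $O(N^{-1})$ |
|---|---|---|
| KL-naive | $1/T$ | $N$ |
| Han and Liu (2016) | $d/T^2$ | $\sqrt{Nd}$ |
| This work (optimal) | $d^2/(N^2T)$ | $1+d^2/N$ |

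Throughout the range $T<N$, the new error is smaller than that of Han and Liu by a factor of at least $N/d$. We give two estimators. The first is an M-estimator that does not depend on the parameterization. It attains the rate above for $\log N\lesssim T\le N^3$ and $d\lesssim N^{3/4}$. At $d=\sqrt N$, for instance, it needs $O(\log N)$ draws in place of $N^{3/4}$. The second uses linear operations on the parameters and removes these restrictions. Our lower bound constructs two models that $T$ draws cannot tell apart, and whose local estimates have almost the same law although their true parameters differ.

Section 2 sets up the problem, Section 3 presents the estimators and theorems, and Section 4 concludes. The appendices contain the proofs.

## 2 Background and Problem Setting

Let $p_\theta(x)=p(x\mid\theta)$, $\theta\in\Theta\subset\mathbb R^\nu$, be positive densities with respect to a measure $\mu$. Each of $d$ machines holds $m=N/d$ independent observations from $p_{\theta^*}$ and sends its maximum likelihood estimator (MLE) $\hat\theta_k$. We write $\hat\theta_{\rm mle}$ for the MLE of all $N$ observations, and break ties lexicographically. With the mixture $q=\frac1d\sum_kp_{\hat\theta_k}$, the two basic combinations are

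$$\text{Linear Average:}\quad\bar\theta=\frac1d\sum_{k=1}^d\hat\theta_k,$$

$$\text{Exact KL Estimator:}\quad\theta^*_{\rm KL}=\arg\min_{\theta\in\Theta}\sum_{k=1}^d{\rm KL}(p_{\hat\theta_k}\|p_\theta)=\arg\min_{\theta\in\Theta}{\rm KL}(q\|p_\theta).$$

The KL-naive estimator maximizes the likelihood of draws from the local models. The KL-weighted estimator of Han and Liu (2016) first refits model $k$ on its own draws, obtaining $\tilde\theta_k$, and then weights those draws by $p_{\hat\theta_k}/p_{\tilde\theta_k}$. Both belong to the following class.

**Definition 1.** A *bootstrap rule with budget $T$* receives $\hat\theta_1,\dots,\hat\theta_d$. It knows $m$, the parameter sets and the function $(x,\theta)\mapsto p(x\mid\theta)$, but it is not given $\mu$. At most $T$ times, it may choose $\vartheta\in\Theta$ and obtain a fresh draw from $p_\vartheta\,d\mu$. The rule may be adaptive and randomized, and its computation is unrestricted.

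Withholding $\mu$ expresses that integrals are available only through simulation. This view of Monte Carlo integration is due to Kong et al. (2003).

## 3 Main Results

Write $\ell_\theta=\log p_\theta$, $s_\theta=\nabla\ell_\theta$ and $H_\theta=\nabla^2\ell_\theta$, and let $I(\theta)$ be the Fisher information.

**Assumption 1.** The set $\Theta$ is compact and convex, and $\theta^*$ lies in a known compact convex set $\Theta_0\subset\operatorname{int}\Theta$. For some $\lambda>0$:

1. The map $\theta\mapsto\ell_\theta(x)$ is $C^5$. With $L=\sup_\theta\|s_\theta\|$ and $M=1+\max_{1\le j\le5}\sup_\theta\|\nabla^j\ell_\theta\|$, we have $\sup_\theta\mathbb E_\theta e^{\lambda L}<\infty$, and $\sup_\theta\mathbb E_\theta M^r<\infty$ for every $r$.
2. The total variation distance satisfies ${\rm TV}(p_\theta,p_{\theta'})\ge\lambda\|\theta-\theta'\|$ on $\Theta$.

Given the first condition, the second follows by compactness from identifiability and nonsingular Fisher information. We use more derivatives than Han and Liu (2016), but we do not require their Hessian to be definite or bounded in $x$. The positive constants $C,c,m_0$ depend only on $\Theta,\Theta_0,\lambda$ and the moment bounds.

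We begin with the exact KL estimator. Liu and Ihler (2014) found, for fixed $d$, that its leading bias cancels. We need a version that is uniform in $d$.

**Theorem 1.** *Under Assumption 1,*
$$\mathbb E\|\theta^*_{\rm KL}-\hat\theta_{\rm mle}\|^2\le C\Big(\frac1{m^2d}+\frac1{m^4}\Big),\qquad \mathbb E\|\theta^*_{\rm KL}-\theta^*\|^2\le C\Big(\frac1N+\frac1{m^4}\Big).$$

See Appendix A for the proof. Thus $\theta^*_{\rm KL}$ has the centralized rate for $d\lesssim N^{3/4}$.

### 3.1 KL-Bregman Estimator

The local models differ from one another by about $m^{-1/2}$. Their mixture $q$ is within about $m^{-1}$ of $p_{\bar\theta}$, because the first-order deviations cancel. We therefore use an objective whose noise is proportional to the distance from $q$ to the family. For independent draws $x_1,\dots,x_T\sim q$ and $\rho(u)=e^u-1-u$, define

$$\text{KL-Bregman Estimator:}\quad\hat\theta_{\rm KL\text{-}B}=\arg\min_{\theta\in\Theta}\frac1T\sum_{i=1}^T\rho\Big(\log\frac{p_\theta(x_i)}{q(x_i)}\Big).\tag{1}$$

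The objective is nonnegative and has mean ${\rm KL}(q\|p_\theta)$. This estimate of a KL divergence appears in Schulman (2020). Density ratios were used as control variates for mixture sampling by Owen and Zhou (2000). Salimans and Knowles (2013) observed that regression on log-densities is noiseless when the target lies in the family.

> **Algorithm 1: KL-Bregman Method**
> 1. **Input:** $\hat\theta_1,\dots,\hat\theta_d$ and $T$.
> 2. Draw $x_1,\dots,x_T$, each from a uniformly chosen local model, and evaluate $q(x_i)$.
> 3. **Output:** $\hat\theta_{\rm KL\text{-}B}$ from (1). Optionally, output its projection $\hat\theta_{\rm clip}$ onto the ball with center $\bar\theta$ and radius $T/m$.

**Theorem 2.** *Under Assumption 1, for $m\ge m_0$ and $1\le T\le N^3$,*
$$\mathbb E\|\hat\theta_{\rm KL\text{-}B}-\theta^*_{\rm KL}\|^2\le\frac{Cd^2}{N^2T}+Ce^{-cT},\qquad \mathbb E\|\hat\theta_{\rm clip}-\theta^*_{\rm KL}\|^2\le\frac{Cd^2}{N^2T}.$$

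See Appendix B for the proof. By Theorems 1 and 2, $\hat\theta_{\rm KL\text{-}B}$ has MSE $O(N^{-1})$ when $d\lesssim N^{3/4}$ and $T\ge C\log N+d^2/N$. Since (1) involves only densities, the fitted model and its guarantee are the same under any redundant parameterization of the family.

### 3.2 Bias-Corrected Estimator

When $d\gg N^{3/4}$, the term $m^{-4}$ in Theorem 1 dominates $N^{-1}$. To remove it, we simulate the exact bias $b_m(\vartheta)$ of an MLE based on $m$ observations from $p_\vartheta$.

Given $\vartheta$ and $t\ge m^2$, draw a pool of $t$ points from $p_\vartheta$. Choose independent uniform subsets $S_1,\dots,S_t$ of the pool, each of size $m$. Let $\hat\theta(S)$ and $\bar s(S)$ be the MLE and the mean of $s_\vartheta$ on $S$, and let $\hat I$ be the pool mean of $s_\vartheta s_\vartheta^\top$. Set

$$\hat b_t(\vartheta)=\frac1t\sum_{i=1}^t\big\{\hat\theta(S_i)-\vartheta-A\,\bar s(S_i)\big\},\qquad A=(\hat I+t^{-1/2}{\rm Id})^{-1}.\tag{2}$$

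Subtracting the linear term is a classical device in bootstrap simulation (Davison et al., 1986). We use (2) inside the iterative bootstrap of Kuk (1995), also studied by Guerrier et al. (2020), with pools of doubling size.

> **Algorithm 2: Bias-Corrected Method**
> 1. **Input:** $\hat\theta_1,\dots,\hat\theta_d$ and $T$.
> 2. If $T<2m^2$, output $\hat\theta_{\rm BC}=\hat\theta_{\rm clip}$ and stop.
> 3. Put $J=\lfloor\log_2(T/m^2)\rfloor$, $t_j=2^{j-1}m^2$ and $\vartheta_0=\bar\theta$.
> 4. For $j=1,\dots,J$, set $\vartheta_j=\bar\theta-\hat b_{t_j}(\Pi\vartheta_{j-1})$, where $\Pi$ projects onto $\Theta_0$.
> 5. **Output:** $\hat\theta_{\rm BC}=\vartheta_J$.

Since $\sum_jt_j\le T$, this is a bootstrap rule with budget $T$.

**Theorem 3.** *Under Assumption 1, for $m\ge m_0$ and all $d,T\ge1$,*
$$\mathbb E\|\hat\theta_{\rm BC}-\hat\theta_{\rm mle}\|^2\le\frac C{m^2}\Big(\frac1T+\frac1d\Big),\qquad \mathbb E\|\hat\theta_{\rm BC}-\theta^*\|^2\le C\Big(\frac1N+\frac{d^2}{N^2T}\Big).$$
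*Moreover, $N\,\mathbb E\|\hat\theta_{\rm BC}-\theta^*\|^2\to\operatorname{tr}I(\theta^*)^{-1}$ whenever $m\to\infty$ and $TN/d^2\to\infty$.*

See Appendix C for the proof. With one draw per machine ($T=d$), the mean squared distance to the global MLE is already $O(d/N^2)$. This is the order that Liu and Ihler (2014) showed, for fixed $d$, to be unavoidable in curved exponential families even with exact integration.

### 3.3 Lower Bound

**Theorem 4.** *There are sets $\Theta_0\subset\Theta\subset\mathbb R^2$, a class of models satisfying Assumption 1 with common constants, and $C_0,c>0$ with the following property. If $d\ge2$, $m\ge C_0\log d$ and $T\ge1$, then every bootstrap rule $\hat\theta$ with budget $T$ satisfies*
$$\sup\mathbb E\|\hat\theta-\theta^*_{\rm KL}\|^2\ge\frac{c\,d^2}{N^2T},\qquad \sup\mathbb E\|\hat\theta-\theta^*\|^2\ge c\Big(\frac1N+\frac{d^2}{N^2T}\Big).$$
*The suprema are over the models in the class and $\theta^*\in\Theta_0$.*

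See Appendix D for the proof. The condition on $m$ holds whenever $d\le N/(C_0\log N)$. In this range no choice of weights, control variates or adaptive sampling improves the worst-case rates of $\hat\theta_{\rm clip}$ for $\theta^*_{\rm KL}$ and of $\hat\theta_{\rm BC}$ for $\theta^*$.

## 4 Conclusion and Discussion

The minimax MSE of bootstrap model aggregation is of order $N^{-1}+d^2/(N^2T)$ for all $T$ and all $2\le d\lesssim N/\log N$. The lower bound is a worst-case statement, and special families may need no simulation. Our budget counts draws only. Algorithm 1 also makes $dT$ density evaluations to compute $q$, and Algorithm 2 makes up to $T$ fits of size $m$. We report no experiments. Singular models and growing dimension remain open.

## References

- A. C. Davison, D. V. Hinkley and E. Schechtman. Efficient bootstrap simulation. *Biometrika*, 1986.
- S. Guerrier, M. Karemera, S. Orso and M.-P. Victoria-Feser. Asymptotically optimal bias reduction for parametric models. arXiv:2002.08757, 2020.
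- J. Han. Scalable approximate inference and some applications. arXiv:2003.03515, 2020.
- J. Han and Q. Liu. Bootstrap model aggregation for distributed statistical learning. *NIPS*, 2016.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
- C. Huang and X. Huo. A distributed one-step estimator. arXiv:1511.01443, 2015.
- A. Kong, P. McCullagh, X.-L. Meng, D. Nicolae and Z. Tan. A theory of statistical models for Monte Carlo integration. *JRSS B*, 2003.
- A. Y. C. Kuk. Asymptotically unbiased estimation in generalized linear models with random effects. *JRSS B*, 1995.
- Q. Liu and A. Ihler. Distributed estimation, information loss and exponential families. *NIPS*, 2014.
- S. Merugu and J. Ghosh. Privacy-preserving distributed clustering using generative models. *ICDM*, 2003.
- L. Montagnani, A. C. C. Coolen and M. A. Jonker. An accurate and single-communication federated inference algorithm. arXiv:2608.27063, 2026.
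- A. Owen and Y. Zhou. Safe and effective importance sampling. *JASA*, 2000.
- A. Pázman. Probability distribution of the multivariate nonlinear least squares estimates. *Kybernetika*, 1984.
- T. Salimans and D. A. Knowles. Fixed-form variational posterior approximation through stochastic linear regression. *Bayesian Analysis*, 2013.
- J. Schulman. Approximating KL divergence. Blog post, 2020.
- Y. Zhang, J. C. Duchi and M. J. Wainwright. Communication-efficient algorithms for statistical optimization. *JMLR*, 2013.

## Appendix A

We expand the local MLE, compare $q$ with $p_{\bar\theta}$, and prove Theorem 1.

### A.1 Notation and Preliminaries

We write $\|\cdot\|_r$ for the $L^r$ norm and $P_t$ for the empirical mean over $t$ points. By the Marcinkiewicz–Zygmund inequality, a mean of $t$ centered i.i.d. variables $Y_i$ has $L^r$ norm at most $C_rt^{-1/2}\|Y_1\|_r$ for $r\ge2$. We use this without further comment.

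The bound $p_{\theta'}\le p_\theta e^{L\|\theta-\theta'\|}$ justifies differentiation under the integral. In particular, if $|f|\le M^r$, then $\theta\mapsto\mathbb E_\theta f$ has bounded derivatives up to order five. Also,
$${\rm TV}(p_\theta,p_{\theta'})=\mathbb E_{\theta'}(1-e^{\ell_\theta-\ell_{\theta'}})_+\le\mathbb E_{\theta'}|\ell_\theta-\ell_{\theta'}|\le C\|\theta-\theta'\|.\tag{3}$$
Letting $\theta\to\theta'$ and using Assumption 1 gives $I\succeq\lambda^2{\rm Id}$ on $\Theta_0$.

**Lemma 1.** *Let $\hat\theta$ be the MLE from $x_1,\dots,x_m\sim p_\vartheta$, where $\vartheta\in\Theta_0$. Put $\delta=\hat\theta-\vartheta$, $\bar s=P_ms_\vartheta$, $R=\delta-I(\vartheta)^{-1}\bar s$ and $g(\theta)=\mathbb E_\theta s_\vartheta$. Then:*

*(a) $\|\delta\|_r\le C_rm^{-1/2}$ and $\|R\|_r\le C_r/m$ for every $r$.*

*(b) $\|\mathbb E[R\mid x_1]-\mathbb ER\|_2\le C/m^2$, and $b_m(\vartheta)=\mathbb ER$ is $(C/m)$-Lipschitz on $\Theta_0$.*

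*(c) $\|g(\hat\theta)-\bar s\|_2\le C/m$ and $\|\mathbb Eg(\hat\theta)\|\le C/m^2$.*

**Proof.** Write $O_j$ for a quantity whose $L^r$ norm is $O(m^{-j/2})$ for every $r$. Pinsker's inequality and the optimality of $\hat\theta$ give
$$2\lambda^2\|\delta\|^2\le(P_m-\mathbb E_\vartheta)(\ell_{\hat\theta}-\ell_\vartheta)\le\|\delta\|\sup_\theta\|(P_m-\mathbb E_\vartheta)s_\theta\|.$$
The supremum is $O_1$ by the Sobolev embedding $W^{1,r}(\Theta)\subset C(\Theta)$ for $r>\nu$. Hence $\delta=O_1$. It follows that $\hat\theta$ is interior except with probability $O(m^{-r})$ for every $r$, so $P_ms_{\hat\theta}=O_4$.

Let $K_j=\mathbb E_\vartheta\nabla^j\ell_\vartheta$ and $Z_j=P_m\nabla^j\ell_\vartheta-K_j$. Taylor expansion of $P_ms_{\hat\theta}$ gives
$$I\delta=Z_1+Z_2\delta+\tfrac12(K_3+Z_3)[\delta,\delta]+\tfrac16K_4[\delta,\delta,\delta]+O_4.$$
Put $w=I^{-1}Z_1$ and substitute this identity into itself twice. We obtain
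$$\delta=w+Q_2(Z)+Q_3(Z)+O_4,\qquad I\,Q_2(Z)=Z_2w+\tfrac12K_3[w,w],\tag{4}$$
where $Q_j$ is a homogeneous polynomial of degree $j$ with bounded coefficients. This proves (a).

For (b), write $Z=P_mz$ with $z$ centered. Then
$$\mathbb E[Q_2(Z)\mid x_1]-\mathbb EQ_2(Z)=m^{-2}\{Q_2(z(x_1))-\mathbb EQ_2(z(x_1))\}.$$
Any symmetric statistic $Y$ satisfies $m\operatorname{Var}\mathbb E[Y\mid x_1]\le\operatorname{Var}Y$. Applying this to $R-Q_2=O_3$ proves the first claim. Differentiating $\mathbb E_\vartheta\hat\theta$ now gives
$$\nabla b_m=m\,\mathbb E[\delta\bar s^\top]-{\rm Id}=m\,\mathbb E\big[(\mathbb E[R\mid x_1]-\mathbb ER)\,s_\vartheta(x_1)^\top\big]=O(1/m).$$

For (c), note that $g(\vartheta)=0$, $\nabla g(\vartheta)=I$ and $\nabla^2g(\vartheta)=\mathbb E[s\otimes(H+ss^\top)]$. By (4),
$$g(\hat\theta)=\bar s+\Big\{Z_2w+\tfrac12\big(K_3+\mathbb E[s\otimes(H+ss^\top)]\big)[w,w]\Big\}+\tilde Q_3(Z)+O_4,$$
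where $\tilde Q_3$ is a homogeneous cubic and so has mean $O(m^{-2})$. The $a$-th coordinate of the term in braces has mean
$$\frac1{2m}\sum_{b,c}(I^{-1})_{bc}\,\mathbb E\big[2H_{ab}s_c+\partial_{abc}\ell+s_aH_{bc}+s_as_bs_c\big]=\frac1{2m}\sum_{b,c}(I^{-1})_{bc}\int\partial_{abc}p_\vartheta\,d\mu=0.$$
Both claims follow. $\square$

### A.2 The Mixture of Local Models

Define
$$\tau=\Big(\frac1d\sum_k\|\hat\theta_k-\theta^*\|^{32}\Big)^{1/32},\qquad u_\theta=\log\frac{p_\theta}q,\qquad f_\theta=\frac{\ell_\theta-\ell_{\bar\theta}}{M\|\theta-\bar\theta\|}\in[-1,1]\quad(\theta\ne\bar\theta).$$
Lemma 1 gives $\|\tau\|_r\le C_rm^{-1/2}$. We always have $|u_\theta|\le CM$. Jensen's inequality gives $u_\theta\le\frac1d\sum_k(\ell_\theta-\ell_{\hat\theta_k})\le L(\|\theta-\theta^*\|+\tau)$. Put $\Lambda=e^{\lambda L/16}$, which is bounded in $L^{16}(q)$. Then
$$|e^{u_\theta}-1|\le\Lambda|u_\theta|,\quad \rho(u_\theta)\le\Lambda u_\theta^2\qquad\text{if }\|\theta-\theta^*\|+\tau\le\lambda/16.\tag{5}$$
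Since $\rho(u)\ge u^2/(2+|u|)$ and $\ell_\theta-\ell_{\bar\theta}=u_\theta-u_{\bar\theta}$, we also have the pointwise bound
$$\|\theta-\bar\theta\|^2f_\theta^2\le C\{\rho(u_\theta)+\rho(u_{\bar\theta})\}.\tag{6}$$

**Lemma 2.** *There are $\tau_0,c_0>0$ such that, for any values of the local MLEs:*

*(a) $\|u_{\bar\theta}\|_{L^{16}(q)}\le C\tau^2$.*

*(b) If $\tau\le\tau_0$, then $\|\rho(u_{\bar\theta})\|_{L^4(q)}\le C\tau^4$, and $\mathbb E_qf_\theta^2\ge2c_0$ for all $\theta\ne\bar\theta$.*

*(c) $\|\theta^*_{\rm KL}-\bar\theta\|\le C\tau^2$.*

**Proof.** Put $u=u_{\bar\theta}$, $\delta_k=\hat\theta_k-\bar\theta$, $a_k=\ell_{\hat\theta_k}-\ell_{\bar\theta}$ and $w_k=p_{\hat\theta_k}/(dq)$. Then $|a_k|\le M\|\delta_k\|$. Since $\sum_k\delta_k=0$, the mean $\bar a$ of the $a_k$ satisfies $|\bar a|\le\frac Md\sum_k\|\delta_k\|^2$.

We have $e^{-u}=\frac1d\sum_ke^{a_k}$. If $u\ge0$, Jensen's inequality gives $u\le|\bar a|$. If $u<0$, average the inequality $e^{a_k}-1\le a_k+\frac12a_k^2(1+e^{a_k})$ and multiply by $e^u$ to get
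$$1-e^{-|u|}\le|\bar a|+\tfrac12\sum_k(d^{-1}+w_k)a_k^2.$$
Now $|u|\le(1+|u|)(1-e^{-|u|})$ and $|u|\le CM$. So in both cases
$$|u|\le CM^3\sum_k(d^{-1}+w_k)\|\delta_k\|^2.$$
The part with weights $d^{-1}$ has $L^{16}(q)$ norm $O(\tau^2)$. For the other part, Jensen's inequality gives
$$\mathbb E_q\Big(M^3\sum_kw_k\|\delta_k\|^2\Big)^{16}\le\frac1d\sum_k\|\delta_k\|^{32}\,\mathbb E_{\hat\theta_k}M^{48}\le C\tau^{32}.$$
This proves (a).

The first part of (b) follows from (a), (5) and Hölder's inequality. By (3) and the Cauchy–Schwarz inequality, $\mathbb E_{\bar\theta}f_\theta^2\ge\lambda^2/\mathbb E_{\bar\theta}M^2$. Since ${\rm TV}(q,p_{\bar\theta})\le C\tau$, the second part follows.

For (c) with $\tau\le\tau_0$, integrate (6) against $q$ at $\theta=\theta^*_{\rm KL}$, which minimizes $\mathbb E_q\rho(u_\theta)$, and apply (b). For $\tau>\tau_0$, use that $\Theta$ is bounded. $\square$

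**Proof of Theorem 1.** Take $\vartheta=\theta^*$ in Lemma 1 and put $\eta=\|\bar\theta-\theta^*\|+\tau^2$. Then $\|\theta^*_{\rm KL}-\theta^*\|\le C\eta$. Expanding $\theta\mapsto\mathbb E_\theta H_{\theta^*}$ to first order gives $\mathbb E_qH_{\theta^*}=-I+O(\eta)$. For small $\eta$ the point $\theta^*_{\rm KL}$ is interior, so $\mathbb E_qs_{\theta^*_{\rm KL}}=0$. Expanding this equation at $\theta^*$ yields
$$\theta^*_{\rm KL}-\theta^*=I^{-1}\frac1d\sum_kg(\hat\theta_k)+O(\eta^2).$$
When $\eta$ is not small, the same identity holds because all its terms are bounded.

Lemma 1(a) gives $\|\eta^2\|_2\le C(N^{-1}+m^{-2})$. Let $\zeta=I^{-1}P_Ns_{\theta^*}$, computed from all $N$ observations. By Lemma 1(c) and independence across machines,
$$\|\theta^*_{\rm KL}-\theta^*-\zeta\|_2\le C(m^{-1}d^{-1/2}+m^{-2}).$$
Lemma 1(a) with sample size $N$ gives
$$\|\hat\theta_{\rm mle}-\theta^*-\zeta\|_2\le C/N,\qquad\text{while}\qquad\mathbb E\|\zeta\|^2=\operatorname{tr}I^{-1}/N.\tag{7}$$
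Both bounds follow. $\square$

## Appendix B

We prove Theorem 2, first conditionally on the local MLEs. Write $\hat\theta=\hat\theta_{\rm KL\text{-}B}$.

**Lemma 3.** *If $\tau_0$ is small enough and $\tau\le\tau_0$, there is an event $\mathcal E_1$ such that, conditionally on the local MLEs,*
$$\mathbb P(\mathcal E_1^c)\le Ce^{-cT},\qquad\mathbb E\big[\|\hat\theta-\theta^*_{\rm KL}\|^2\,1_{\mathcal E_1}\big]\le C\tau^4/T.$$

**Proof.** *Localization.* With $e=(\theta-\bar\theta)/\|\theta-\bar\theta\|$, we have
$$f_\theta=M^{-1}\int_0^1e^\top s_{\bar\theta+\sigma(\theta-\bar\theta)}\,d\sigma.$$
This is Lipschitz in $(e,\theta)$, uniformly in $x$. So $\{f_\theta^2\}$ has a $(c_0/4)$-net of bounded size in the supremum norm. By Lemma 2(b) and Hoeffding's inequality, the event
$$\mathcal E_1=\{P_Tf_\theta^2\ge c_0\text{ for all }\theta\ne\bar\theta\}$$
fails with probability at most $Ce^{-cT}$. On $\mathcal E_1$, letting $\theta\to\bar\theta$ gives $P_Ts_{\bar\theta}s_{\bar\theta}^\top\succeq c_0{\rm Id}$. Also, (6) and the optimality of $\hat\theta$ give
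$$\|\hat\theta-\bar\theta\|^2\le Y:=C\,P_T\rho(u_{\bar\theta}),\qquad\|Y\|_4\le C\tau^4.\tag{8}$$

*Strong convexity.* Let $B\subset\operatorname{int}\Theta$ be the closed ball of radius $\beta\le\min(1,\lambda/32)$ about $\theta^*$, and let $\tau\le\beta/2$. We have
$$\nabla^2\rho(u_\theta)=s_\theta s_\theta^\top+(e^{u_\theta}-1)(s_\theta s_\theta^\top+H_\theta).$$
By (5) and $|u_\theta|\le|u_{\bar\theta}|+M\|\theta-\bar\theta\|$,
$$\sup_{\theta\in B}\|\nabla^2\rho(u_\theta)-s_{\bar\theta}s_{\bar\theta}^\top\|\le V:=C\Lambda M^3(|u_{\bar\theta}|+\beta).$$
Here $\|V\|_{L^4(q)}\le C\beta$ with $C$ independent of $\beta$. Fix $\beta$ so that this norm is at most $c_0/4$. Then decrease $\tau_0$ so that $\theta^*_{\rm KL}\in B$ and $\mathbb EY\le\beta^2/8$. By Markov's inequality for fourth moments, the event
$$\mathcal E_2=\{P_TV\le c_0/2,\ Y\le\beta^2/4\}$$
fails with probability at most $C/T^2$.

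*Error bound.* On $\mathcal E_1\cap\mathcal E_2$ we have $\hat\theta\in B$, and the objective (1) is $(c_0/2)$-strongly convex on $B$. Therefore
$$\|\hat\theta-\theta^*_{\rm KL}\|\le C\|P_T\psi\|,\qquad\psi=(e^{u_\theta}-1)s_\theta\big|_{\theta=\theta^*_{\rm KL}}.$$
At this $\theta$ we have $\mathbb E_q\psi=\mathbb E_\theta s_\theta-\mathbb E_qs_\theta=0$. By (5) and Lemma 2(a) and (c), $\|\psi\|_{L^2(q)}\le C\tau^2$. So $\mathcal E_1\cap\mathcal E_2$ contributes at most $C\tau^4/T$.

On $\mathcal E_1\setminus\mathcal E_2$, the squared error is at most $2Y+C\tau^4$. By (8) and the Cauchy–Schwarz inequality, this event contributes at most $C\tau^4\,\mathbb P(\mathcal E_2^c)^{1/2}\le C\tau^4/T$. $\square$

**Proof of Theorem 2.** For $m\ge m_0$ we have $\mathbb E\tau^{32}\le\tau_0^{32}/2$. Also $\|\tau^{32}-\mathbb E\tau^{32}\|_{10}\le Cd^{-1/2}m^{-16}\le CN^{-1/2}$. Hence
$$\mathbb P(\tau>\tau_0)\le CN^{-5}\le C/(m^2T).$$
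Lemma 3, the bound $\mathbb E\tau^4\le C/m^2$ and the boundedness of $\Theta$ now give the first claim.

Projection onto a ball is nonexpansive, so
$$\|\hat\theta_{\rm clip}-\theta^*_{\rm KL}\|\le\min\{\|\hat\theta-\theta^*_{\rm KL}\|,\,2T/m\}+\big(\|\theta^*_{\rm KL}-\bar\theta\|-T/m\big)_+.$$
The first term is bounded as before, except that $\mathcal E_1^c$ now contributes $CT^2m^{-2}e^{-cT}\le C/(m^2T)$ to the mean square. Since $(y-r)_+\le y^2/r$, the second term is at most $C\tau^4m/T$. Its $L^2$ norm is at most $C/(mT)$. $\square$

## Appendix C

We bound the error of the bias estimate (2) and prove Theorem 3.

**Lemma 4.** *For $\vartheta\in\Theta_0$ and $t\ge m^2$, we have $\|\hat b_t(\vartheta)-b_m(\vartheta)\|_2\le C/(m\sqrt t)$.*

**Proof.** With $R$ as in Lemma 1,
$$\hat b_t=\frac1t\sum_iR(S_i)-(A-I^{-1})\,\frac1t\sum_i\bar s(S_i).$$
The first term has mean $b_m$. Its conditional mean given the pool is the complete U-statistic $U$ with kernel $R$. Work coordinatewise, and let $\sigma_j^2$ be the variance of the canonical component of $R$ of order $j$. The variance formulas of Hoeffding (1948) are
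$$\operatorname{Var}R=\sum_{j=1}^m\binom mj\sigma_j^2,\qquad\operatorname{Var}U=\sum_{j=1}^m\binom mj^2\binom tj^{-1}\sigma_j^2.$$
Lemma 1 gives $\sigma_1^2\le C/m^4$ and $\operatorname{Var}R\le C/m^2$. Since $\binom mj/\binom tj\le(m/t)^j$, the variance of the first term is at most
$$\frac{m^2}t\sigma_1^2+\frac{m^2}{t^2}\operatorname{Var}R+\frac1t\operatorname{Var}R\le\frac C{m^2t}.$$

For the second term, we always have $\|A\|\le\sqrt t$. Except with probability $O(t^{-4})$ we also have $\|A\|\le2/\lambda^2$. Thus $\|A\|_8\le C$, and the identity $A-I^{-1}=A(I-\hat I-t^{-1/2}{\rm Id})I^{-1}$ gives $\|A-I^{-1}\|_4\le Ct^{-1/2}$.

Given the pool, the $\bar s(S_i)$ are i.i.d. with mean $P_ts_\vartheta$. Hence $\|t^{-1}\sum_i\bar s(S_i)\|_4\le Ct^{-1/2}$. The second term therefore has $L^2$ norm at most $C/t\le C/(m\sqrt t)$. $\square$

**Proof of Theorem 3.** If $T<2m^2$, then $T\le N^3$ and $m^{-4}\le2/(m^2T)$. The first bound then follows from Theorems 1 and 2.

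Otherwise, let $\xi=\bar\theta-\theta^*-b_m(\theta^*)$. Lemma 1(a) and independence give $\|\xi-\zeta\|_2\le C/(m\sqrt d)$ and $\|\xi\|_2\le CN^{-1/2}$. The iterates satisfy
$$\vartheta_j-\theta^*-\xi=\{b_m(\theta^*)-b_m(\Pi\vartheta_{j-1})\}+(b_m-\hat b_{t_j})(\Pi\vartheta_{j-1}).$$
Put $e_j=\|\vartheta_j-\theta^*-\xi\|_2$, so that $e_0\le C/m$. By Lemma 1(b), and by Lemma 4 applied conditionally on the past,
$$e_j\le\frac{C_1}m\big(e_{j-1}+\|\xi\|_2\big)+\frac C{m^22^{j/2}}.$$
Take $m_0\ge2C_1$. Since $1/2<2^{-1/2}$, induction from $j=1$ gives
$$e_J\le\frac C{m\sqrt N}+\frac C{m^22^{J/2}}\le\frac C{m\sqrt N}+\frac C{m\sqrt T}.$$
Together with (7), this proves the first bound. In both cases, the remaining two claims follow from the first bound and (7). $\square$

## Appendix D

We prove Theorem 4. In our models an observation is a Gaussian random function that is, up to a constant, its own log-likelihood. Points of $\Theta$ are written $t=(t_1,t_2)$, and all constants are absolute.

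### D.1 The First Model and the Law of Its MLE

Let $\kappa(t)$ be the multiple of $\sum_{j\in\mathbb Z^2}(1+\|j\|^2)^{-20}\cos(j\cdot t)$ with $\nabla^2\kappa(0)=-{\rm Id}$. This function is even and $C^{37}$. Put
$$\Psi=\kappa(0)-\kappa,\qquad\Psi_4(t)=\Psi(t)-\tfrac12\|t\|^2.$$
The derivatives of $\Psi_4$ of order at most three vanish at $0$. Let $\Theta$ be a closed disc about $0$ so small that $\frac12{\rm Id}\preceq\nabla^2\Psi\preceq2\,{\rm Id}$ on $2\Theta$, and let $\Theta_0=\frac12\Theta$.

Let $K_0(t,t')=\kappa(t-t')$. Its reproducing kernel Hilbert space $\mathcal H$ on $\Theta$ consists of the restrictions of the periodic Sobolev space $H^{20}$. So $C^{20}(\Theta)\subset\mathcal H\subset C^5(\Theta)$ continuously. The centered Gaussian field with covariance $K_0$ has paths in $H^7\subset C^5$; call its law $\mu_0$. *Model 0* has base measure $\mu_0$ and densities
$$p(x\mid t)=\exp\{x(t)-\kappa(0)/2\},\qquad x\in C^5(\Theta).\tag{9}$$

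On $\Theta$, define
$$G(t)=\frac m{2\pi}\det\nabla^2\Psi(t)\,\exp\Big\{-\frac m2\|\nabla\Psi(t)\|^2\Big\}.$$
The next lemma is a Kac–Rice computation, in the spirit of the approximate density of Pázman (1984) for nonlinear least squares.

**Lemma 5.** *Let $W$ be a centered Gaussian field on $\Theta$ with $\mathbb E\|W\|_{C^5}\le C$ and $\operatorname{Cov}\nabla W(t)={\rm Id}$ for all $t$. Let $U$ maximize $-\Psi+m^{-1/2}W$. Then $|\mathbb Ef(U)-\int_\Theta fG|\le Ce^{-cm}$ for all measurable $f$ with $|f|\le1$.*

**Proof.** It suffices to treat continuous $f$. Subscripts on $W$ denote derivatives. Differentiating $\mathbb E[W_bW_c]=\delta_{bc}$ shows that $\mathbb E[W_{ab}W_c]$ is antisymmetric in $(b,c)$. It is also symmetric in $(a,b)$, so it vanishes. Consequently,
$$\mathbb E\det\nabla^2W=\partial_2\mathbb E[W_{11}W_2]-\partial_1\mathbb E[W_{12}W_2]=0.$$
Put $F=\nabla\Psi-m^{-1/2}\nabla W$. Then $DF(t)$ is independent of $F(t)$, and $\mathbb E\det DF=\det\nabla^2\Psi$. Let $\varphi_\eta$ be the $N(0,\eta\,{\rm Id})$ density and $X_\eta=\int_\Theta f\,\det(DF)\,\varphi_\eta(F)\,dt$. As $\eta\to0$,
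$$\mathbb EX_\eta=\int_\Theta f\,\det(\nabla^2\Psi)\,\varphi_{\eta+1/m}(\nabla\Psi)\,dt\to\int_\Theta fG.$$

Let $\mathcal E=\{\|W\|_{C^2}\le c\sqrt m\}$ with $c$ small. On $\mathcal E$, the field $F$ is the gradient of a strongly convex function and points outward on $\partial\Theta$. So $F$ is injective, and its only zero is the interior point $U$. A change of variables gives $|X_\eta|\le1$ and $X_\eta\to f(U)$ on $\mathcal E$.

By Fernique's theorem, $\mathbb P(\mathcal E^c)\le Ce^{-cm}$. For a small fixed $\sigma>0$, we have
$$|\det DF(t)|\,1_{\mathcal E^c}\le Ce^{-cm}\exp(\sigma\|W\|_{C^2}^2).$$
For fixed $t$, write $W=W^\perp+\gamma^\top\nabla W(t)$, where $\gamma=\mathbb E[W(\cdot)\nabla W(t)]$. The function $\gamma$ is bounded in $C^2$, and $W^\perp$ is independent of $\nabla W(t)$. Fernique's theorem for $W^\perp$ gives
$$\mathbb E[\exp(\sigma\|W\|_{C^2}^2)\mid\nabla W(t)=y]\le Ce^{\|y\|^2/4}.$$
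Therefore, uniformly in $\eta$,
$$\mathbb E|X_\eta|1_{\mathcal E^c}\le Ce^{-cm}\int_\Theta\int\varphi_\eta\big(\nabla\Psi(t)-y/\sqrt m\big)\,dy\,dt\le Cme^{-cm}.$$
Letting $\eta\to0$ and decreasing $c$ completes the proof. $\square$

### D.2 The Second Model

We first find a small diffeomorphism that preserves $G$ and moves the origin. Fix a smooth $h$ with compact support in $\operatorname{int}\Theta$ and $h(t)=t_1$ near $0$. With $\nabla^\perp=(-\partial_2,\partial_1)$, put
$$v=\frac{\nabla^\perp(hG)}{mG}=\frac1m\big(\nabla^\perp h+h\,\nabla^\perp\log\det\nabla^2\Psi\big)-\frac h2\nabla^\perp\|\nabla\Psi\|^2.$$
Then $\operatorname{div}(Gv)=0$, and $\|v\|_{C^{34}}\le C$ uniformly in $m$. Moreover,
$$v(0)=(0,1/m),\qquad\nabla^2v_2(t)=\operatorname{diag}(-2,0)+O(\|t\|+1/m).\tag{10}$$

Let $\phi$ be the flow of $v$ at a small time $\epsilon>0$. It maps $\Theta$ onto itself and preserves $G(t)\,dt$. It also satisfies
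$$\|\phi-{\rm id}\|_{C^{30}}\le C\epsilon,\qquad\|\phi-{\rm id}-\epsilon v\|_{C^2}\le C\epsilon^2.$$
Put $\theta'=\phi^{-1}(0)$. By Grönwall's inequality, the backward trajectory of $0$ stays within $C\epsilon/m$ of $0$. Hence
$$\theta'=(0,-\epsilon/m)+O(\epsilon^2/m).\tag{11}$$

Next we modify the covariance. The function $r(t)=\Psi_4(\phi(t))-\Psi_4(t-\theta')$ has $C^{30}$ norm $O(\epsilon)$, and its derivatives of order at most three vanish at $\theta'$. By Taylor's formula, $r(t)=\sum_{|\alpha|=4}(t-\theta')^\alpha r_\alpha(t)$ with $\|r_\alpha\|_{C^{20}}\le C\epsilon$. Define $K_1=K_0+\Delta$, where
$$\Delta(t,t')=\tfrac12\|t-t'\|^2-\tfrac12\|\phi(t)-\phi(t')\|^2-\sum_{|\alpha|=4}(t-t')^\alpha\{r_\alpha(t)+r_\alpha(t')-r_\alpha(\theta')\}.$$
This kernel is symmetric, and direct substitution gives
$$K_1(t,t)=\kappa(0),\qquad\nabla_t\nabla_{t'}^\top K_1\big|_{t'=t}=D\phi^\top D\phi,\qquad K_1(t,\theta')=\kappa(0)-\Psi(\phi(t)).\tag{12}$$

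**Lemma 6.** *For small $\epsilon$, $K_1$ is the covariance of a centered Gaussian law $\mu_1$ on $C^5(\Theta)$. Call (9) with base measure $\mu_1$ Model 1. Both models satisfy Assumption 1 with constants independent of $m$ and $\epsilon$. In Model $i$, a draw at $\vartheta$ has the form $K_i(\cdot,\vartheta)+W$ with $W\sim\mu_i$, and*
$$\sup_{\vartheta\in\Theta}{\rm KL}(p_\vartheta\mu_1\,\|\,p_\vartheta\mu_0)\le C\epsilon^2.$$

**Proof.** Write $\phi={\rm id}+(\phi-{\rm id})$ and expand. This expresses $\Delta$ as a sum of boundedly many products $f(t)g(t')$ with $\|f\|_{C^{20}}\|g\|_{C^{20}}\le C\epsilon$. So $\Delta$ is the kernel of a symmetric operator on $\mathcal H$ with bounded rank and norm $O(\epsilon)$. In an orthonormal eigenbasis $(e_j)$,
$$K_0(t,t')=\sum_je_j(t)e_j(t'),\qquad K_1(t,t')=\sum_j(1+a_j)e_j(t)e_j(t'),$$
where $|a_j|\le C\epsilon\le1/2$ and boundedly many $a_j$ are nonzero.

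Thus $\mu_1$ is the law of $\sum_j\xi_je_j$ with independent $\xi_j\sim N(0,1+a_j)$. It differs from $\mu_0$ in boundedly many coordinates. By (12), the densities (9) integrate to one. Tilting by $p_\vartheta$ shifts the mean of $\xi_j$ to $(1+a_j)e_j(\vartheta)$, which gives the stated form of a draw. The divergence equals
$$\tfrac12\sum_j\{a_j-\log(1+a_j)+a_j^2e_j(\vartheta)^2\}\le C\epsilon^2.$$

By Fernique's theorem, $\|x\|_{C^5}$ is uniformly sub-Gaussian, which gives the first condition of Assumption 1. The log-likelihood ratio $x(t)-x(t')$ is Gaussian with variance $\omega^2\ge\Psi(t-t')\ge\|t-t'\|^2/4$. The total variation distance is then $\mathbb P(|N(0,1)|\le\omega/2)\ge c\|t-t'\|$, which is the second condition. $\square$

### D.3 Proof of Theorem 4

Take $\epsilon=\epsilon_0/\sqrt T$ with $\epsilon_0$ a small constant. We compare Model 0 at $\theta^*=0$ with Model 1 at $\theta^*=\theta'$.

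*The two cases are indistinguishable.* In the first case, a local MLE maximizes $-\Psi+m^{-1/2}W$ with $W\sim\mu_0$. In the second, by (12), its image under $\phi$ maximizes $-\Psi+m^{-1/2}W\circ\phi^{-1}$ with $W\sim\mu_1$. Again by (12), the gradient of $W\circ\phi^{-1}$ has identity covariance. So Lemma 5 applies in both cases. Since $\phi$ preserves $G$, the two laws of a local MLE are within $Ce^{-cm}$ in total variation.

Let $\mathbb P_0,\mathbb P_1$ be the joint laws of everything the rule sees, including its randomization. Given the same local MLEs, Lemma 6 and the chain rule bound the divergence of the $T$ adaptive draws by $CT\epsilon^2$. Pinsker's inequality then gives
$${\rm TV}(\mathbb P_0,\mathbb P_1)\le Cde^{-cm}+C\epsilon_0\le1/4\tag{13}$$
for $C_0$ large and $\epsilon_0$ small.

Suppose the targets in the two cases are functions of the local MLEs, and are at least $2\varrho$ apart on an event of $\mathbb P_0$-probability at least $1/2$. By (13), the two probabilities of an error of at least $\varrho$ sum to at least $1/4$. So one of the two risks is at least $\varrho^2/8$.

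*Estimating $\theta^*$.* By (11), the true parameters are at least $\epsilon/(2m)$ apart. This gives the lower bound $c/(m^2T)$. For the term $c/N$, compare $\theta^*=0$ and $\theta^*=(c'N^{-1/2},0)$ within Model 0, with $c'$ small. The simulators are identical, and the divergence between the full datasets is $N\Psi(c'N^{-1/2},0)\le c'^2$. The same two-point argument applies.

*Estimating $\theta^*_{\rm KL}$.* We first show that, with $\mathbb P_0$-probability at least $1/2$,
$$\tau\le C_1m^{-1/2},\qquad\frac1d\sum_k(\hat\theta_{k,1}-\bar\theta_1)^2\ge c_1/m.\tag{14}$$
The first inequality has probability at least $3/4$ by Markov's inequality. For the second, note that $G(t)\le Cme^{-m\|t\|^2/8}$, so its first marginal is at most $C\sqrt m$. By Lemma 5, for small $c_2$ and $k\ne l$,
$$\mathbb P_0\big(|\hat\theta_{k,1}-\hat\theta_{l,1}|\le c_2m^{-1/2}\big)\le1/8.$$
With probability at least $3/4$, therefore, at least half of the pairs are farther apart than this. As $d\ge2$, the second inequality in (14) follows.

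Fix local MLEs satisfying (14). Let $t_0$ be their exact KL estimator in Model 0, and put $\delta_k=\hat\theta_k-t_0$. By Lemma 2, $\|t_0\|\le C\tau$. The first-order condition $\sum_k\nabla\Psi(\delta_k)=0$ gives $\frac1d\sum_k\delta_k=O(\tau^3)$.

In Model 1, the exact KL estimator minimizes $\frac1d\sum_k\{\Psi(t-\hat\theta_k)-\Delta(t,\hat\theta_k)\}$. The gradient of this function at $t_0$ is
$$\begin{aligned}
&\frac1d\sum_k\big\{\delta_k-D\phi(t_0)^\top\big(\phi(t_0+\delta_k)-\phi(t_0)\big)\big\}+O(\epsilon\tau^3)\\
&\qquad=-\frac\epsilon{2d}\sum_kD^2v(t_0)[\delta_k,\delta_k]+O(\epsilon\tau^3+\epsilon^2\tau^2).
\end{aligned}$$
By (10) and (14), its second coordinate is
$$\frac\epsilon d\sum_k\delta_{k,1}^2+O\big(\epsilon\tau^2(\tau+\epsilon+1/m)\big)\ge\frac{c_1\epsilon}{2m}$$
for $C_0$ large and $\epsilon_0$ small. The gradient is $C$-Lipschitz, so every interior minimizer is at least $c\epsilon/m$ from $t_0$. Boundary points are farther still. The two targets are thus at least $c\epsilon/m$ apart on the event (14), and the lower bound $c/(m^2T)=cd^2/(N^2T)$ follows. $\square$
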